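\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{When is the invariant estimator of entropy of several location-scale populations inadmissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The entropy of a location-scale population equals the logarithm of its scale parameter, up to a known constant. Its minimum risk invariant estimator (MRIE) is known to be inadmissible in the exponential, the normal and many other models. We study when this happens for $k$ populations with unknown locations, a common scale and arbitrary known error densities, with $n\ge2$ observations from each. Under squared error loss, the MRIE is inadmissible for all $k$, all $n$ and every density with a finite mean. No smoothness, symmetry or monotone likelihood ratio is needed. When the observations within a population are only conditionally i.i.d., the critical order of moments is exactly $n-1$. A moment of this order forces inadmissibility. For any smaller order, there is a mixture of two-parameter exponential distributions with that moment finite in which the MRIE is admissible among all estimators, however large $k$ is. For positive densities, under mild integrability conditions, we show that the MRIE is admissible if and only if it is a proper Bayes rule among scale equivariant estimators. Other bowl-shaped losses, record values, type-II censoring and progressive type-II censoring are also treated.
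\end{abstract}

\section{Introduction}
Entropy quantifies the uncertainty in a distribution. If a lifetime has density $\sigma^{-1}f((x-\theta)/\sigma)$ with $f$ known, then its Shannon and R\'enyi entropies, when finite, differ from $\ln\sigma$ by known constants. Estimating them is therefore a problem of scale estimation with a nuisance location. That subject began with Stein \cite{stein64}, who showed that the best affine equivariant estimator of a normal variance is inadmissible. Brown \cite{brown68} obtained sufficient conditions for the same conclusion in general location-scale families under bowl-shaped losses, and his paper is the closest predecessor of Section \ref{sec2} below. The exponential case is due to \cite{arnold70,zidek73}. Methods for constructing smooth improved estimators were given in \cite{bz74,straw74,kubo94}.

Improved estimators of entropy were derived in \cite{misra05} for the multivariate normal distribution and in \cite{pkk20} for one exponential population. Patra, Bajpai and Misra \cite{pbm23}, whose paper is our starting point, proved that the MRIE is inadmissible for several exponential populations with a common scale. They also considered records and censored samples. Components that share an environment have lifetimes that are only conditionally independent \cite{ls86}. Scale mixture models of this kind were studied in \cite{pk05} and, most recently, by Kourouklis \cite{kour26}, who improves on the usual estimators of scale and entropy under convexity conditions on the loss and likelihood ratio type conditions on the model.

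All these results are sufficient conditions for inadmissibility, and most of them rely on a low dimensional sufficient statistic and a monotone likelihood ratio. They leave open which features of a model really cause inadmissibility, and whether enough nuisance locations will always cause it. These are the questions addressed here.

Let $k\ge1$ and $n\ge2$. From the population $\Pi_i$ we observe
\begin{equation}\label{model}
X_{ij}=\theta_i+\sigma\xi_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,k,
\end{equation}
where $\boldsymbol\theta\in\mathbb R^k$ and $\sigma>0$ are unknown. The error vectors $\bxi_i=(\xi_{i1},\dots,\xi_{in})$ are independent, with known Lebesgue densities $p_i$ on $\mathbb R^n$. We call the errors of $\Pi_i$ \emph{conditionally i.i.d.} if $p_i(\boldsymbol x)=\int\prod_jf_\omega(x_j)\,P(d\omega)$ for some densities $f_\omega$ and some probability measure $P$. We write $\bX=\boldsymbol\theta+\sigma\bxi$ for (\ref{model}) and $\|\cdot\|$ for the maximum norm. The letter $C$ denotes finite constants that may change from line to line.

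We estimate $\ln\sigma$ under a loss $L(T-\ln\sigma)$ with the following properties.
\begin{itemize}
\item[(i)] $L$ is locally Lipschitz and $L(0)=0$.
\item[(ii)] $L$ is bowl-shaped, in the sense that $tL'(t)>0$ for almost every $t$.
\end{itemize}
Let $\Lambda(t)$ be the Lipschitz constant of $L$ on $[t-1,t+1]$. An estimator is \emph{strictly dominated} if another one has smaller risk at every $(\boldsymbol\theta,\sigma)$.

Let $S_i$ be the range of the $i$-th sample, $S=\sum_iS_i$ and $\bA=((X_{ij}-X_{i1})/S)_{i,j}$. An estimator is \emph{invariant} if each transformation $X_{ij}\to cX_{ij}+b_i$, $c>0$, increases it by $\ln c$. It then has the form
\[
T=\ln S+q(\bA).
\]
An estimator is \emph{scale equivariant} if this is required only for $b_1=\dots=b_k=0$. Its risk depends only on $\bet=\boldsymbol\theta/\sigma$, so expectations are taken at $\sigma=1$ unless stated otherwise.

For an invariant $T$ put $Y=T(\bxi)$ and $B_l=\{|q(\bA)|\le l\}$. The risk of $T$ is the constant $EL(Y)$. If it is infinite, any constant estimator strictly dominates $T$. Since $Y$ has a Lebesgue density, $L'(Y)$ exists almost surely. We shall use the following integrability condition.
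\begin{itemize}
\item[(A)] $EL(Y)<\infty$, and there is $\rho>0$ such that $E[\Lambda(Y)(1+\|\bxi\|)^\rho\one_{B_l}]<\infty$ for every $l$.
\end{itemize}

\begin{lemma}\label{lem0}
Under (A), either $T$ is strictly dominated by an invariant estimator, or
\begin{equation}\label{foc}
E[L'(Y)\mid\bA]=0\quad\mbox{almost surely}.
\end{equation}
\end{lemma}
\pf Let $B\subset B_l$ be an event determined by $\bA$. The invariant estimator $T+c\one_B$ has risk $EL(Y+c\one_B)$. By dominated convergence, the derivative of this risk at $c=0$ is $E[L'(Y)\one_B]$. If no $c$ lowers the risk, the derivative is zero. \eop

\begin{example}
For $L(t)=t^2$, equation (\ref{foc}) gives the MRIE with $q(\bA)=-E[\ln S\mid\bA]$. For the linex loss $L(t)=e^{at}-at-1$, $a\ne0$, it gives $q(\bA)=-a^{-1}\ln E[S^a\mid\bA]$. For exponential errors these are the estimators improved upon in \cite{pbm23}.
\end{example}

Under squared error loss, our main results read as follows. Each holds for all $k\ge1$ and $n\ge2$.
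\begin{itemize}
\item[(1)] For i.i.d. errors from any density with a finite moment of order $1-1/n$, every invariant estimator is strictly dominated (Theorem \ref{thmain}). Regular heavy tails, such as those of the stable and Pareto laws, are covered as well.
\item[(2)] For conditionally i.i.d. errors the same is true if a moment of order $n-1$ is finite (Theorem \ref{thmain}). No smaller order suffices: below it the MRIE can be admissible (Theorem \ref{thadm}).
\item[(3)] Under mild integrability conditions, the MRIE escapes strict domination if and only if it is a Bayes rule among scale equivariant estimators for a proper prior on $\boldsymbol\theta/\sigma$. For positive densities this characterizes admissibility (Theorem \ref{thiff}).
\end{itemize}
We know of no earlier sharp moment threshold, or necessary and sufficient condition of this kind, for the problem. Several ingredients are classical. The use of the ratio of location to spread goes back to \cite{stein64,brown68}, small smooth corrections to \cite{straw74}, and the study of admissibility through an expansion of the risk difference to \cite{brown79}. Our main device is to combine the $k$ ratios in a product, where \cite{pbm23} uses a sum for its Stein-type estimator. This keeps the required order of moments free of $k$.

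Section \ref{sec2} contains the inadmissibility results. The Bayes characterization is proved in Section \ref{sec3}, and the admissible MRIE is constructed in Section \ref{sec4}. Records and censored samples are taken up in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Inadmissibility of the MRIE}\label{sec2}
Let $T$ be an invariant estimator satisfying (A). Put $\kappa=\rho/(2k)$ and $V=e^Y$. For $r\ge1$ consider the scale invariant statistic
\[
W=\sum_{i=1}^k\ln\Big(1+\frac{|X_{i1}|}{re^{T}}\Big).
\]
At $\bX=\bet+\bxi$ we have $e^T=V$. We compare $W$ with
\[
u=\sum_{i=1}^k\ln\Big(1+\frac{|\eta_i|}{r}\Big),\qquad\mbox{using}\qquad
D_r=\sum_{i=1}^k\ln\Big(1+\frac{|\xi_{i1}|}{r\max(1,V)}\Big).
\]
The inequality $1+|x+y|\le(1+|x|)(1+|y|)$ gives
\begin{align}
W&\le\sum_i\ln\Big(1+\frac{|\eta_i|}{rV}\Big)+D_r\le u+D_r\qquad\mbox{if }Y>0,\label{up}\\
W&\ge u-kY^+-D_r\qquad\mbox{in all cases}.\label{low}
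\end{align}
Moreover $D_r\le k\ln(1+\|\bxi\|)$, and $V\le2ke^l\|\bxi\|$ on $B_l$. Hence, with $C$ independent of $\bet$,
\begin{equation}\label{env}
e^{-W}\le Ce^{-u}(1+\|\bxi\|)^{2k}\qquad\mbox{on }B_l.
\end{equation}

For a scale invariant statistic $\psi$ define $G_\psi(\bet)=E[L'(Y)\psi(\bet+\bxi)]$. This is the first order gain in risk of $T-\varepsilon\psi$. The first lemma turns it into an actual gain.

\begin{lemma}\label{lem1}
Let $0<\nu\le\kappa$, and let $\psi$ be scale invariant with $|\psi|\le C_0\one_{B_l}e^{-\nu W}$ for some $C_0$ and $l$. Then $e^{\nu u}G_\psi$ is a bounded continuous function of $\bet$. If its infimum is positive, then $T-\varepsilon\psi$ strictly dominates $T$ for all small $\varepsilon>0$.
\end{lemma}
\pf By (\ref{env}), $|\psi(\bet+\bxi)|\le Ce^{-\nu u}(1+\|\bxi\|)^\rho\one_{B_l}$, so boundedness follows from (A). Next, $G_\psi(\bet)$ is the integral of the bounded function $\psi$ against a translate of the integrable function $L'(T)\one_{B_l}\prod_ip_i$. It is continuous because translation is continuous in $L^1$.

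Put $\omega_s(y)=\sup_{0<|t|\le s}|t^{-1}\{L(y+t)-L(y)\}-L'(y)|$. Almost surely, $\omega_s(Y)\le2\Lambda(Y)$ for $s\le1$, and $\omega_s(Y)\to0$ as $s\to0$. We have
\[
E[L(Y-\varepsilon\psi)-L(Y)]\le-\varepsilon e^{-\nu u}\Big\{e^{\nu u}G_\psi(\bet)-CE\big[\omega_{\varepsilon C_0}(Y)(1+\|\bxi\|)^\rho\one_{B_l}\big]\Big\}.
\]
The last expectation does not depend on $\bet$, and it tends to zero with $\varepsilon$ by (A). \eop

The second lemma shows that suitable decreasing functions of $W$ give a gain for all $\bet$ outside a bounded set. For $\lambda>0$, let $\mathcal H_\lambda$ be the class of positive integrable functions $h$ on $[0,\infty)$ such that $\ln h$ is Lipschitz and $-\kappa\le(\ln h)'\le\lambda$.

\begin{lemma}\label{lem2}
Assume (\ref{foc}). Let $B=B_l$ have positive probability, and suppose that
\begin{equation}\label{int}
E\big[L'(Y)^+e^{\lambda D_1}\one_B\big]<\infty.
\end{equation}
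For $h\in\mathcal H_\lambda$ put $\psi_h=\one_B\int_W^\infty h$ and $I=L'(Y)\one_B\int_W^uh$. Then $G_{\psi_h}(\bet)=EI^+-EI^-$. Moreover, there are $r\ge1$ and $c_*>0$, independent of $h$, such that
\begin{itemize}
\item[(1)] $EI^+\ge2c_*h(u)$ whenever $u\ge1$;
\item[(2)] $EI^-\le c_*h(u)$ for every $\bet$.
\end{itemize}
\end{lemma}
\pf The identity holds because $E[L'(Y)\one_B]=0$ and $\int_u^\infty h$ is not random.

\textbf{(1)} The variable $L'(Y)$ is nonzero, has the sign of $Y$, and has mean zero on $B$. So there are $y_0,M>0$ for which $F=B\cap\{Y\ge y_0,\ \|\bxi\|\le M\}$ has positive probability. Put
\[
b=e^{1/k}-1,\qquad d=\frac12\ln\frac{1+b}{1+be^{-y_0}}>0,
\]
and let $r\ge kM/d$, so that $D_r\le d$ on $F$. If $u\ge1$, then $|\eta_i|/r\ge b$ for some $i$. By (\ref{up}), on $F$,
\[
u-W\ge\sum_i\ln\frac{1+|\eta_i|/r}{1+|\eta_i|/(rV)}-D_r\ge2d-d=d.
\]
Since $h\ge e^{-\lambda d}h(u)$ on $[u-d,u]$, assertion (1) holds with $2c_*=de^{-\lambda d}E[L'(Y)\one_F]$. This constant does not depend on $r$.

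\textbf{(2)} If $Y>0$, then $I<0$ requires $u<W\le u+D_r$. If $Y<0$, then $I<0$ requires $u-D_r\le W<u$, by (\ref{low}). For $s\ge0$ we have $h(u+s)\le e^{\lambda s}h(u)$, and $h(u-s)\le e^{\kappa s}h(u)$ when $s\le u$. Therefore
\[
\frac{EI^-}{h(u)}\le E\Big[\one_B\Big\{L'(Y)^+\frac{e^{\lambda D_r}-1}{\lambda}+L'(Y)^-\frac{e^{\kappa D_r}-1}{\kappa}\Big\}\Big].
\]
The right side involves neither $\bet$ nor $h$. It is finite at $r=1$ by (\ref{int}) and (A), and it decreases to zero as $r\to\infty$. Choose $r$ so large that it is at most $c_*$. \eop

It remains to obtain a gain on the bounded set $\{u<1\}$. There a very large value of $W$ can be caused by a small spread or by a sample lying far out in the tails. The following conditions make the first cause prevail.
\begin{itemize}
\item[(B)] There are $c_0>0$ and, for each $i$, disjoint compact intervals $J_i,J_i'$ such that
\[
\int_Jp_i(z,z+y_2,\dots,z+y_n)\,dz\ge c_0
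\]
for $J\in\{J_i,J_i'\}$ and almost all $0<y_2<\dots<y_n<c_0$.
\item[(C)] There are $\lambda,\beta>0$ such that $L'(t)\le Ce^{\beta t}$ for almost all $t>0$, and
\begin{gather}
\int_{-\infty}^0|L'(t)|e^{k(n-1-\lambda)t}\,dt=\infty,\label{C1}\\
E\Big[(1+S_i)^\beta\Big(1+\frac{|\xi_{i1}|}{1+S_i}\Big)^\lambda\Big]<\infty,\qquad i=1,\dots,k.\label{C2}
\end{gather}
\end{itemize}
If $L(t)\to\infty$ as $t\to-\infty$, in particular if $L$ is convex, then (\ref{C1}) holds with $\lambda=n-1$.

\begin{theorem}\label{thgen}
Under (A), (B) and (C), the invariant estimator $T$ is strictly dominated. If $T$ satisfies (\ref{foc}), then for suitable positive $l,r,\delta,\varepsilon$ it is strictly dominated by
\begin{equation}\label{est}
T^*=T-\varepsilon\one_{B_l}\Big\{1+\delta\prod_{i=1}^k\Big(1+\frac{|X_{i1}|}{re^T}\Big)^{\lambda}\Big\}^{-\kappa/\lambda}.
\end{equation}
\end{theorem}
\pf By Lemma \ref{lem0} we may assume (\ref{foc}). Put $m=k(n-1)$. The statistics $T$, $S$ and $\bA$ are functions of $\boldsymbol y=(\xi_{ij}-\xi_{i1})_{i\le k,\,j\ge2}\in\mathbb R^m$, and the sets $B_l$ are cones increasing to $\mathbb R^m\setminus\{0\}$. Let $\mathcal C$ be the cone on which $0<y_{i2}<\dots<y_{in}$ for every $i$. Choose $l$ so that $B=B_l$ meets $\mathcal C$ in a set of positive Lebesgue measure. Then $B$ has positive probability by (B).

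On $B$ we have $e^{-l}S\le V\le e^lS$. It follows that
\[
L'(Y)^+e^{\lambda D_1}\one_B\le C\prod_{i=1}^k(1+S_i)^\beta\Big(1+\frac{|\xi_{i1}|}{1+S_i}\Big)^\lambda.
\]
Thus (\ref{int}) follows from (\ref{C2}) and the independence of the populations. Take $r$ and $c_*$ from Lemma \ref{lem2}, and let
\[
h(w)=\kappa\delta e^{\lambda w}(1+\delta e^{\lambda w})^{-1-\kappa/\lambda}.
\]
Then $h\in\mathcal H_\lambda$ for every $\delta>0$, and $T^*=T-\varepsilon\psi_h$. We claim that, for small $\delta$, the bound $EI^+\ge2c_*h(u)$ also holds for all $\bet$ with $u<1$.

Let $2d_1>0$ be the smallest of the distances between $J_i$ and $J_i'$. For each $i$, one of these two intervals is at distance at least $d_1$ from $-\eta_i$. Let $\Omega$ be the event that every $\xi_{i1}$ lies in the interval so chosen. On $\Omega$,
\[
W\ge w_0(Y),\qquad\mbox{where }w_0(t)=k\ln(d_1/r)-kt.
\]
The function $e^T$ is positively homogeneous of degree one in $\boldsymbol y$, and is comparable with $S$ on $B$. So the set $\{\boldsymbol y\in\mathcal C\cap B:T\le t\}$ has Lebesgue measure $c_1e^{mt}$, with $0<c_1<\infty$. Choose $t_0<0$ such that $w_0(t_0)>1$ and this set lies in $\{\|\boldsymbol y\|<c_0\}$ for $t\le t_0$. By (B),
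\[
P(\Omega\cap B,\ Y\in dt)\ge c_2e^{mt}\,dt\quad\mbox{on }(-\infty,t_0],\qquad c_2=mc_1c_0^k.
\]
For $u<1$ we have $h(u)\le\kappa\delta e^\lambda$, and consequently
\[
\frac{EI^+}{h(u)}\ge c_2e^{-\lambda}\int_{-\infty}^{t_0}|L'(t)|e^{mt}\int_1^{w_0(t)}e^{\lambda w}(1+\delta e^{\lambda w})^{-1-\kappa/\lambda}\,dw\,dt.
\]
The right side does not depend on $\bet$. As $\delta\downarrow0$ the inner integral increases to $\int_1^{w_0(t)}e^{\lambda w}dw$, which is at least a positive constant times $e^{-k\lambda t}$. By (\ref{C1}) and monotone convergence, the right side tends to infinity. This proves the claim.

For such a $\delta$, Lemma \ref{lem2} gives $G_{\psi_h}(\bet)\ge c_*h(u)\ge c_*h(0)e^{-\kappa u}$ for every $\bet$. Since $|\psi_h|\le C\one_Be^{-\kappa W}$, Lemma \ref{lem1} with $\nu=\kappa$ completes the proof. \eop

Conditions (B) and (\ref{C2}) concern one population at a time. We drop the index $i$ in the next lemma, so that $S$ is the range of $\xi_1,\dots,\xi_n$.

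\begin{lemma}\label{lem3}
\begin{itemize}
\item[(1)] Condition (B) holds if $p(\boldsymbol x)\ge\int\prod_jg_\omega(x_j)\,P(d\omega)$ for $x_1<\dots<x_n$, where $P$ is a probability measure, $g_\omega\ge0$ and $0<\int g_\omega<\infty$.
\item[(2)] Condition (\ref{C2}) holds if $E\|\bxi\|^\beta<\infty$ and $E\min_j|\xi_j|^\lambda<\infty$.
\item[(3)] Condition (\ref{C2}) holds with $\lambda=n-1$ if $E\|\bxi\|^\beta<\infty$ and, for some $C_1\ge1$ and some density $f$ with a finite moment of order $\beta$,
\[
p(\boldsymbol x)\le C_1f(x_1)|x_1|^{1-n}\qquad\mbox{whenever }|x_1|\ge C_1(1+S(\boldsymbol x)).
\]
\end{itemize}
\end{lemma}
\pf \textbf{(1)} We may replace $g_\omega$ by $\min(g_\omega,1)$. Choose two disjoint compact intervals $J$ with $\int\!\int_Jg_\omega\,dz\,dP>0$. Continuity of translation in $L^1$ and dominated convergence give
\[
\int\!\!\int_Jg_\omega(z)\prod_{j\ge2}g_\omega(z+y_j)\,dz\,dP\longrightarrow\int\!\!\int_Jg_\omega(z)^n\,dz\,dP>0\qquad\mbox{as }\boldsymbol y\to0.
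\]

\textbf{(2)} Put $N=\min_j|\xi_j|$. Since $|\xi_1|\le N+S$, the integrand in (\ref{C2}) is at most $C\{(1+S)^\beta+N^{\max(\beta,\lambda)}\}$.

\textbf{(3)} Where $|\xi_1|<C_1(1+S)$, the integrand is at most $C(1+S)^\beta$. Elsewhere it is at most $C(1+S)^{\beta-n+1}|\xi_1|^{n-1}$. The range is a norm of the $n-1$ differences $x_j-x_1$, so this region contributes at most
\[
C\int f(x)\int_0^{|x|}(1+s)^{\beta-n+1}s^{n-2}\,ds\,dx\le C\int(1+|x|)^\beta f(x)\,dx<\infty.
\]
\eop

\begin{theorem}\label{thmain}
Let $L(t)=t^2$, or more generally let $L(t)\to\infty$ as $t\to-\infty$ and $\Lambda^\alpha\le C(1+L)$ for some $\alpha>1$. Suppose that the errors of each population are of one of the following types:
\begin{itemize}
\item[(a)] i.i.d., with $E|\xi_{i1}|^{1-1/n}<\infty$;
\item[(b)] i.i.d., with a finite moment of some positive order and a density $f$ such that $|x|f(x)$ is bounded outside a compact set;
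\item[(c)] conditionally i.i.d., with $E|\xi_{i1}|^{n-1}<\infty$;
\item[(d)] a scale mixture of i.i.d. standard normal or standard exponential errors, with a finite moment of some positive order.
\end{itemize}
Then, for all $k\ge1$ and $n\ge2$, every invariant estimator of $\ln\sigma$ is strictly dominated.
\end{theorem}
\pf We may assume $EL(Y)<\infty$. In each case the errors have a moment of positive order, so H\"older's inequality gives (A). Lemma \ref{lem3}(1) gives (B). Take $\lambda=n-1$, so that (\ref{C1}) holds. The function $(1+L)^{1-1/\alpha}$ is Lipschitz. Hence $L$ and $L'$ grow at most polynomially, and the growth bound in (C) holds for every $\beta>0$.

We now verify (\ref{C2}) for any $\beta>0$ with $E\|\bxi_i\|^\beta<\infty$. In case (c), Lemma \ref{lem3}(2) applies directly. It applies in case (a) because
\[
E\min_j|\xi_{ij}|^{n-1}\le E\prod_j|\xi_{ij}|^{1-1/n}=\big(E|\xi_{i1}|^{1-1/n}\big)^n.
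\]
In case (b), Lemma \ref{lem3}(3) applies with a large $C_1$, since $|x_1|\ge2(1+S(\boldsymbol x))$ implies $|x_j|\ge|x_1|/2$ for all $j$.

In case (d) we may assume $\beta<n-1$, as otherwise (c) holds. Write $\xi_{ij}=\tau e_j$, where $\tau>0$ is independent of the $e_j$ and $E\tau^\beta<\infty$. If $R$ is the range of the $e_j$, the integrand in (\ref{C2}) is at most
\[
C\big\{(1+\tau R)^\beta+\tau^\beta R^{\beta-n+1}|e_1|^{n-1}\big\}.
\]
The $e_j$ have a bounded density, so $E[R^{\beta-n+1}\mid e_1]$ is bounded and the expectation is finite. Theorem \ref{thgen} now applies. \eop

The losses allowed here include $|t|^s$ for $s\ge1$, and nonconvex ones such as $\ln(1+t^2)$. Case (b) covers all densities with eventually monotone tails and some positive moment. Case (d) shows that convexity of the loss is not needed for inadmissibility in normal and exponential scale mixtures. Remark 2.1 of \cite{kour26} raises the corresponding question for the particular estimators of that paper.

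\begin{example}\label{exlinex}
Let $L(t)=e^{at}-at-1$. If $a>0$, then $\Lambda(Y)\le C(1+\|\bxi\|)^a$ on $B_l$. So the conclusion of Theorem \ref{thmain} holds if the errors have in addition a moment of order greater than $a$; take $\beta=a$ in the proof. If $-k(n-1)<a<0$, it holds for bounded densities in cases (a) and (b). Indeed, $\Lambda(Y)\le C(1+S^a)$ on $B_l$ and $E[S^a\one_{\{S\le1\}}\mid\xi_{11},\dots,\xi_{k1}]$ is bounded, which gives (A).
\end{example}

\begin{example}
Estimating $\sigma^b$, $b\ge1$, under scaled quadratic loss corresponds to $L(t)=(e^{bt}-1)^2$. Take $\beta=2b$ and $\lambda=n-1+b/k\le nb$. By Theorem \ref{thgen} and Lemma \ref{lem3}, every invariant estimator is strictly dominated if the errors are i.i.d. with a moment of order greater than $2b$. In particular, Stein's theorem on the variance holds for every density with a moment of order greater than four.
\end{example}

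\section{Bayes characterization of admissibility}\label{sec3}
We now drop conditions (B) and (C). Let $\bU=\bX/\|\bX\|$, the maximal invariant under changes of scale. For a probability measure $\pi$ on $\mathbb R^k$, let $E_\pi$ denote expectation when $\bX=\bet+\bxi$, with $\bet\sim\pi$ independent of $\bxi$. For convex $L$, the equation
\begin{equation}\label{bayes}
E_\pi[L'(Y)\mid\bU]=0\quad\mbox{almost surely}
\end{equation}
is the first order condition for $T$ to be Bayes with respect to $\pi$ among scale equivariant estimators.

We need a version of the classical admissibility theorem for a single location parameter \cite{black51,stein59,brown66}. We include a proof, by Blackwell's method, to have the hypotheses in the required form.

\begin{lemma}\label{lem4}
Let $L$ be strictly convex, $E[L'(Y)\mid\bU]=0$ and $E[Y^2L'(Y)^2]<\infty$. Suppose that a measurable function $\chi$ satisfies
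\begin{equation}\label{dom}
EL\big(Y+\chi(\vartheta+Y,\bU)\big)\le EL(Y)\qquad\mbox{for all }\vartheta\in\mathbb R.
\end{equation}
Then, almost surely, $\chi(t,\bU)=0$ for almost every $t$.
\end{lemma}
\pf By convexity, $L(y)\le yL'(y)$ and $L$ grows at least linearly. So $L(Y)$ and $Y$ are square integrable. Write $E_U$ for expectation given $\bU$, and put $\bar L=E_UL(Y)$. Let $M=C(1+\bar L)$, with $C$ so large that $L(y)\ge2(1+\bar L)$ for $|y|\ge M$. Then $EM^2<\infty$, and $P(|Y|\le M\mid\bU)\ge1/2$ by Markov's inequality. Define
\begin{align*}
b(x)&=E_U\big[\{L(Y+x)-L(Y)-xL'(Y)\}\one_{\{|Y|\le M\}}\big],\\
\Delta(x,s)&=\begin{cases}
\min(|x|,2M)\,E_U\big[|L'(Y)|\one_{\{|Y|>s\}}\big],&s\ge M,\\
E_U\big[\min\{L(Y),|xL'(Y)|\}\one_{\{|Y|\ge-s\}}\big],&s<M.
\end{cases}
\end{align*}
The function $b$ is convex, vanishes at $0$ and is positive elsewhere. Also $\Delta(x,s)\to0$ as $x\to0$, and by the Cauchy--Schwarz inequality
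\begin{equation}\label{maj}
E\int\sup_x\Delta(x,s)\,ds\le E\big[2M|YL'(Y)|+(M+|Y|)L(Y)\big]<\infty.
\end{equation}

Integrate (\ref{dom}) over $|\vartheta|\le N$ and substitute $t=\vartheta+Y$. Writing $\chi=\chi(t,\bU)$, we get
\[
E\int g_N(t)\,dt\le0,\qquad g_N(t)=E_U\big[\{L(Y+\chi)-L(Y)\}\one_{\{|t-Y|\le N\}}\big].
\]
Put $s=N-|t|$. The indicator equals one if $|Y|\le s$ and zero if $|Y|<-s$. There are three cases.
\begin{itemize}
\item If $s\ge M$ and $|\chi|>2M$, then $g_N(t)\ge(1+\bar L)-\bar L=1$.
\item If $s\ge M$ and $|\chi|\le2M$, then convexity and $E_UL'(Y)=0$ give $g_N(t)\ge b(\chi)-\Delta(\chi,s)$.
\item If $s<M$, then convexity and $L\ge0$ give $g_N(t)\ge-\Delta(\chi,s)$.
\end{itemize}
Therefore
\begin{equation}\label{bl}
E\int_{|t|\le N-M}\min\{1,b(\chi(t,\bU))\}\,dt\le\sum_\pm E\int_{-\infty}^N\Delta\big(\chi(\pm(N-s),\bU),s\big)\,ds.
\end{equation}
The right side is bounded in $N$ by (\ref{maj}). So, almost surely, the set $\{t:|\chi(t,\bU)|>\varepsilon\}$ has finite Lebesgue measure for every $\varepsilon>0$. Hence the functions $s\mapsto\chi(\pm(N-s),\bU)$ tend to zero in measure on bounded intervals as $N\to\infty$. By (\ref{maj}) and dominated convergence, the right side of (\ref{bl}) tends to zero. Thus $b(\chi(t,\bU))=0$ almost everywhere. \eop

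\begin{theorem}\label{thiff}
Let $L$ be strictly convex, and let $T$ be an invariant estimator satisfying (A) and $E[Y^2L'(Y)^2]<\infty$. Then the following are equivalent.
\begin{itemize}
\item[(1)] No estimator strictly dominates $T$.
\item[(2)] No scale equivariant estimator strictly dominates $T$.
\item[(3)] Equation (\ref{bayes}) holds for some probability measure $\pi$ on $\mathbb R^k$.
\end{itemize}
If every $p_i$ is positive almost everywhere, they are also equivalent to the admissibility of $T$. Condition (A) is not needed to deduce (1), or admissibility, from (3).
\end{theorem}
\pf Clearly admissibility implies (1), and (1) implies (2).

\textbf{(2) implies (3).} We use a separation argument, in the spirit of \cite{stein55}. Lemma \ref{lem2} will show that the resulting prior is nonzero and finite. By Lemma \ref{lem0}, equation (\ref{foc}) holds. Fix $B=B_l$ of positive probability and take $\lambda=\kappa$, so that (\ref{int}) follows from (A). Let $r$ and $c_*$ be as in Lemma \ref{lem2}.

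Let $\mathcal V$ be the linear space of scale invariant statistics $\psi$ such that $|\psi|\le C\one_{B_j}e^{-\kappa W}$ for some $C$ and $j$. Put $\psi_0=\one_Be^{-\kappa W/2}$, and write $g_\psi=e^{\kappa u/2}G_\psi$. By Lemma \ref{lem1}, $g_\psi$ is continuous and vanishes at infinity for $\psi\in\mathcal V$, while $g_{\psi_0}$ is continuous and bounded. Lemma \ref{lem2} with $h(w)=(\kappa/2)e^{-\kappa w/2}$ gives $g_{\psi_0}\ge c_3:=c_*\kappa/2$ outside the bounded set $\{u<1\}$.

By (2) and Lemma \ref{lem1} with $\nu=\kappa/2$, the subspace $\{g_\psi:\psi\in\mathcal V+\mathbb R\psi_0\}$ of $C_b(\mathbb R^k)$ does not meet the open convex cone $\{g:\inf g>0\}$. The Hahn--Banach theorem gives a continuous linear functional $\ell$ that is zero on the subspace and positive on the cone. On the functions vanishing at infinity, $\ell$ is integration against a finite positive measure $\mu$.

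We have $\mu\ne0$. Indeed, $\max(g_{\psi_0},c_3)-g_{\psi_0}$ has compact support, so $\mu=0$ would imply
\[
0=\ell(g_{\psi_0})=\ell\big(\max(g_{\psi_0},c_3)\big)>0.
\]
Thus $\pi(d\bet)=e^{\kappa u/2}\mu(d\bet)$ is a nonzero locally finite measure, and
\begin{equation}\label{orth}
\int G_\psi\,d\pi=0\qquad\mbox{for all }\psi\in\mathcal V.
\end{equation}

For $s>1$ take $h(w)=\min\{1,e^{-\kappa(w-s)}\}$. Then $\psi_h\in\mathcal V$. By Lemma \ref{lem2}, $G_{\psi_h}$ is at least $-c_*$ on $\{u<1\}$, at least $c_*$ on $\{1\le u\le s\}$, and positive on $\{u>s\}$. So (\ref{orth}) gives $\pi(1\le u\le s)\le\pi(u<1)<\infty$. Letting $s\to\infty$ shows that $\pi$ is finite, and we normalize it.

By Fubini's theorem, (\ref{orth}) says that $E_\pi[L'(Y)\psi]=0$ for $\psi\in\mathcal V$. Both $B_j$ and $W$ are determined by $\bU$. Choosing $\psi=\one_{B_j}e^{-\kappa W}\,\mathrm{sign}\,E_\pi[L'(Y)\mid\bU]$ for $j=1,2,\dots$ gives (\ref{bayes}).

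\textbf{(3) implies (1) and, for positive densities, admissibility.} Suppose that the risk of $T_1$ nowhere exceeds that of $T$. By convexity we may take $T_1$ nonrandomized. Since $\bX=e^{T(\bX)-T(\bU)}\bU$, we can write $T_1=T+\chi(T,\bU)$. Average the risk inequality over $(\boldsymbol\theta,\sigma)=(e^\vartheta\bet,e^\vartheta)$ with $\bet\sim\pi$. This gives (\ref{dom}) under $E_\pi$, so Lemma \ref{lem4} applies.

Under $E_\pi$ the vector $\bX$ has a Lebesgue density, and hence $T$ has a conditional density given $\bU$. It follows that $T_1=T$ almost surely under $E_\pi$. The two estimators thus have the same $\pi$-average risk at $\sigma=1$, which proves (1). If every $p_i$ is positive almost everywhere, so is the density of $\bX$ under $E_\pi$. Then $T_1=T$ Lebesgue almost everywhere, and $T$ is admissible. \eop

For squared error loss, the integrability conditions hold if $EY^4<\infty$ and the errors have a moment of some positive order. The criterion can decide cases that Theorem \ref{thmain} does not reach.

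\begin{example}\label{extwo}
Let $L(t)=t^2$, $k=1$ and $n=2$. Let the errors be i.i.d. from any bounded density $f$ with a moment of some positive order. Then the MRIE $T=\ln|X_1-X_2|+q$ is strictly dominated.

By Theorem \ref{thmain}(a) we may assume that $xP(|\xi_2|>x)$ is unbounded. The hypotheses of Theorem \ref{thiff} hold, so it suffices to refute (\ref{bayes}). The event $F=\{|X_1|\le\varepsilon e^T\}$ is determined by $\bU$. Hence (\ref{bayes}) would give
\[
E_\pi[Y^+\one_F]=E_\pi[Y^-\one_F]\le E_\pi\ln^+(\varepsilon/|X_1|)\le2\varepsilon\sup f.
\]
Choose $M$ with $P(|\eta|+|\xi_1|\le M)\ge1/2$. For small $\varepsilon$ the left side is at least $\frac12P(|\xi_2|>2Me^{-q}/\varepsilon)$, which is not $O(\varepsilon)$. This is a contradiction.
\end{example}

\section{An admissible MRIE}\label{sec4}
We now show that the order $n-1$ in Theorem \ref{thmain}(c) cannot be lowered. Fix $0<\gamma<n-1$. Let $Q\sim Beta(\gamma,n-1-\gamma)$. Given $Q$, let $\iota$ equal $0$ with probability $Q$ and $1$ otherwise. Let $e_1,\dots,e_n,e',e''$ be independent standard exponential variables, independent of $(Q,\iota)$. Define
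\begin{equation}\label{ex}
\xi_j=(1-Q)\Big(\frac{\iota e'-e''}{nQ}+e_j\Big),\qquad j=1,\dots,n.
\end{equation}
Given $(Q,\iota,e',e'')$, this is an i.i.d. sample from a two-parameter exponential distribution.

\begin{theorem}\label{thadm}
The errors (\ref{ex}) are conditionally i.i.d. and have finite moments of every order less than $\gamma$. Let $\bxi_1,\dots,\bxi_k$ be independent copies of (\ref{ex}), and let $H\sim Gamma(k(n-1-\gamma),1)$. Suppose that $L$ is strictly convex, and that $Y=\ln H+q_0$ satisfies $EL'(Y)=0$ and $E[Y^2L'(Y)^2]<\infty$. Then, for every $k\ge1$,
\[
T_0=\ln\sum_{i=1}^k\sum_{j=1}^n(X_{ij}-X_{i(1)})+q_0,\qquad X_{i(1)}=\min_jX_{ij},
\]
is the MRIE of $\ln\sigma$, and it is admissible among all estimators.
\end{theorem}
\pf Put $e_0=n\min_je_j$, $R=\sum_j(e_j-e_0/n)$ and $Z_j=(e_j-e_0/n)/R$. It is standard that $e_0$, $R$ and $\boldsymbol Z=(Z_1,\dots,Z_n)$ are independent, with $e_0$ standard exponential and $R\sim Gamma(n-1,1)$. Given $Q$, the variable $Qe_0+\iota e'$ has Laplace transform
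\[
\frac1{1+Qs}\Big(Q+\frac{1-Q}{1+s}\Big)=\frac1{1+s}.
\]
This is the self-decomposability of the exponential law, as used in \cite{gl80}. So $N=Qe_0+\iota e'-e''$ has the standard Laplace distribution and is independent of $(Q,R,\boldsymbol Z)$. By the beta--gamma relation, $K=QR$ and $H_1=(1-Q)R$ are independent gamma variables with shapes $\gamma$ and $n-1-\gamma$. From (\ref{ex}),
\begin{equation}\label{fact}
\xi_j=H_1\Big(Z_j+\frac{N}{nK}\Big),\qquad\sum_j(\xi_j-\xi_{(1)})=H_1,
\end{equation}
where $H_1$, $\boldsymbol Z$, $N$ and $K$ are independent. The moment assertion follows, since $EK^{-s}<\infty$ for $s<\gamma$.

For $k$ populations, (\ref{fact}) shows that the variables $H_i=\sum_j(\xi_{ij}-\xi_{i(1)})$ and the vectors $\bxi_i/H_i$ are all independent. The sum $H=\sum_iH_i$ has the stated gamma law and is independent of $(H_i/H)_{i\le k}$. So $H$ is independent of $\bxi/H$, and hence of $\bxi/\|\bxi\|$. As $T_0(\bxi)=\ln H+q_0$, equation (\ref{bayes}) holds with $\pi$ the point mass at $\boldsymbol0$.

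Given $Q$, the lower endpoint of the exponential distribution in (\ref{ex}) is unbounded below. The joint density of the errors is therefore positive everywhere, and $T_0$ is admissible by Theorem \ref{thiff}. Invariant estimators have constant risk, so $T_0$ is the MRIE. \eop

\begin{example}
Put $v=k(n-1-\gamma)$. Under squared error loss the theorem applies with $q_0=-\Gamma'(v)/\Gamma(v)$. Under linex loss with $a>-v/2$, it applies with $q_0=a^{-1}\ln\{\Gamma(v)/\Gamma(v+a)\}$. These are the invariant estimators of \cite{pbm23}, with $k(n-1)$ replaced by $v$.
\end{example}

Given any $s<n-1$, we can choose $\gamma\in(s,n-1)$. Together with Theorem \ref{thmain}(c), this shows that under squared error loss a finite moment of order $s$ forces inadmissibility in all conditionally i.i.d. models if and only if $s\ge n-1$.

\begin{remark}
Condition (B) cannot be omitted from Theorem \ref{thgen}. Replace $N/(nK)$ in (\ref{fact}) by an independent standard normal variable. The errors then have all moments and an almost everywhere positive joint density, and the same proof shows that $T_0$ is admissible.
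\end{remark}

\section{Special sampling schemes}\label{sec5}
For exponential populations, records and censored samples reduce by sufficiency to the complete sample problem \cite{pbm23}. No such reduction is available for a general parent density $f$. However, each scheme is an instance of (\ref{model}), with $n\ge2$ the number of values actually observed. Write $\bar F$ for the survival function of $f$. The loss is as in Theorem \ref{thmain}. Since the conditions are checked separately for each population, different populations may have different parents and different schemes.

\subsection{Record values}
The first $n$ upper records have the joint density \cite{abn98}
\[
p(\boldsymbol x)=f(x_1)\prod_{j=2}^n\frac{f(x_j)}{\bar F(x_{j-1})},\qquad x_1<\dots<x_n.
\]
This is at least $\prod_jf(x_j)$, so (B) holds by Lemma \ref{lem3}(1). The $j$-th record has density $f\cdot(-\ln\bar F)^{j-1}/(j-1)!$, and $-\ln\bar F$ is standard exponential under $f$. By H\"older's inequality, the records have a moment of positive order whenever $f$ has one.

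The first record has density $f$. So Lemma \ref{lem3}(2) applies, with $\lambda=n-1$ and $\beta$ small, if $\int|x|^{n-1}f(x)\,dx<\infty$. Alternatively, since $\bar F(x_{j-1})\ge\bar F(x_j)$, Lemma \ref{lem3}(3) applies if $f$ has a moment of positive order and $|x|f(x)/\bar F(x)$ is bounded outside a compact set. In either case, the proof of Theorem \ref{thmain} shows that every invariant estimator based on the records is strictly dominated. The first case includes the Weibull, gamma and lognormal parents with any known shape. The second includes the Pareto and Cauchy parents.

\subsection{Type-II and progressive type-II censoring}
Suppose that $R_j$ surviving units are withdrawn at the $j$-th failure, where $R_1,\dots,R_n$ are fixed in advance. Ordinary type-II censoring is the case $R_1=\dots=R_{n-1}=0$. The standardized failure times have the joint density \cite{ba00}
\[
p(\boldsymbol x)=c\prod_{j=1}^nf(x_j)\bar F(x_j)^{R_j},\qquad x_1<\dots<x_n,
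\]
with a constant $c\ge1$. Lemma \ref{lem3}(1) with $g=f\bar F^{\max_jR_j}$ gives (B). Since $p\le c\prod_jf(x_j)$, the moment conditions and (\ref{C2}) are inherited from an i.i.d. sample of size $n$. Hence every invariant estimator is strictly dominated whenever $f$ satisfies (a) or (b) of Theorem \ref{thmain}. In particular, this holds for every lifetime density with a finite mean and every such censoring plan.

\section{Conclusions}\label{sec6}
The inadmissibility of the invariant estimator of entropy does not depend on the special structure of the exponential or normal model. Under squared error loss it holds for all i.i.d. errors with a finite mean, and the MRIE is improved by an estimator of the single form (\ref{est}). For conditionally i.i.d. errors the critical order of moments is exactly $n-1$. Below it the MRIE can be admissible with any number of nuisance locations. Under the conditions of Theorem \ref{thiff}, the only obstacle to strict improvement is a proper prior satisfying (\ref{bayes}).

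Two matters are not settled here. The constants in (\ref{est}) depend on the model, and we have not estimated the size of the gain. Also, for i.i.d. errors we do not know whether the order $1-1/n$ in Theorem \ref{thmain}(a) can be lowered in general. Theorem \ref{thmain}(b) and Example \ref{extwo} show that it can for regular tails, and for a single sample of size two from a bounded density.

\end{document}
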